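# Zero-Shot Generalization in Offline Reinforcement Learning Is Equivalent to Local Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training environments offline reinforcement learning (RL) needs for zero-shot generalization (ZSG). Suppose that the transitions have rank $d$ and that the optimal policy visits similar states in all environments. For every fixed horizon $H$, we show that the answer is the largest message length of an $H$-query locally decodable code of length $d$, up to constant factors in the parameters. It does not depend on the number of states. In particular, two steps require $\Theta(\log d)$ environments. Three steps require a superpolylogarithmic number, and they require $d^{\Omega(1)}$ if and only if 3-query codes of polynomial length exist. For growing horizons, we relate the two problems with polynomial loss when all policies have similar state distributions, and find that the answer rises to $d^{1\pm o(1)}$. Our lower bounds also refute the state-free guarantee stated for pessimistic proximal policy optimization.

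## 1 Introduction

In offline RL with zero-shot generalization, an agent receives logged trajectories from $n$ sampled environments and must act in a new one without further training. Environments are often the scarce resource: another trajectory may be cheap when another robot, hospital or game level is not. Experiments indicate that their number strongly affects generalization (Cobbe et al., 2019; Mediratta et al., 2023).

Wang et al. (2025) introduced a theory of this problem. They split the suboptimality into an RL error, which shrinks with the data in each environment, and a supervised learning (SL) error, which shrinks with $n$. For pessimistic empirical risk minimization (PERM), their SL error is $\sqrt{\log\mathcal N/n}$, where $\mathcal N$ is a covering number of the policy class. For unrestricted policies, $\log\mathcal N$ grows linearly with the number of states. For pessimistic proximal policy optimization (PPPO), they state an SL error that involves only the horizon and the number of actions. They ask whether the two guarantees can be unified.

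The argument for PPPO implicitly requires the optimal policy to have the same state distribution in every environment. When the dynamics differ, one can at best hope for similar distributions. In one-step problems, a bounded density ratio is enough. This leads to our question:

<p align="center"><em>If the environments visit similar states, how many of them does a sequential problem require?</em></p>

We show that this is the length problem for locally decodable codes (LDCs) in another form. A policy is a codeword, an environment is a decoder, and each step is a query. Our contributions are the following.

- **Codes give hard environments.** Any LDC yields a lower bound on $n$ for every learner, regardless of the amount of data per environment (Theorem 4.2). The state distributions in our main examples are at most twice the uniform distribution under every policy. It follows that the guarantee stated for PPPO is false, and that no algorithm satisfies it.
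- **Hard environments give codes.** If $n$ environments with rank-$d$ transitions do not suffice for PERM, then there is an $H$-query LDC that encodes about $n$ bits into about $d$ symbols (Theorem 5.2). The number of states and the policy class do not enter, and all losses are polynomial in the horizon.
- **The two problems are equivalent.** At a fixed horizon, the bounds match, even if only the optimal policy visits similar states (Theorem 6.1). Table 1 lists the resulting rates.

**Table 1.** Environments needed for constant accuracy, overlap and number of actions. The upper bounds in the first three rows need overlap only for the optimal policy. The lower bounds hold with overlap for all policies.

| Horizon | Lower bound | Upper bound |
|---|---|---|
| $H=1$ | $\Omega(1)$ | $O(1)$ |
| $H=2$ | $\Omega(\log d)$ | $O(\log d)$ |
| fixed $H\ge3$ | $\exp\big(\Omega\big(\frac{(\log\log d)^2}{\log\log\log d}\big)\big)$ | $O(d^{1-2/H}\log d)$ |
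| $(\log d)^{\omega(1)}\le H\le d^{o(1)}$ | $d^{1-o(1)}$ | $d^{1+o(1)}$ |

The gap in the third row is exactly the open gap for constant-query LDCs.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbf 1\{\cdot\}$ for an indicator. Sums of bits are taken modulo 2.

Section 2 reviews earlier work and Section 3 defines the setting. Sections 4 and 5 give the two reductions, Section 6 combines them, and Section 7 concludes.

## 2 Related works

**Offline RL.** Pessimism lets a learner compete with any policy that its data cover (Jin et al., 2021; Rashidinejad et al., 2021). That coverage condition compares a policy with the logging policy in one environment. Our overlap condition compares environments with each other. It is a cross-environment version of the coverability of Xie et al. (2023).

**Generalization in RL.** Ye et al. (2023) and Wang et al. (2025) bound the number of environments through covering numbers of the policy class. Malik et al. (2021) give conditions under which generalization is tractable and lower bounds when they fail. Tamar et al. (2022) obtain bounds without covering numbers when the probabilities of entire *histories* are comparable across environments. Our lower bounds show that their assumption cannot be weakened to one on *states* with the same kind of conclusion.

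**Locally decodable codes.** Katz and Trevisan (2000) defined LDCs, and we use their smoothing, guessing and matching arguments. The matching structure of linear codes is also studied by Goldreich et al. (2006). Section 6 quotes the known constructions and length bounds that we need.

The closest work is that of Briët, Dvir and Gopi (2017). They characterize LDCs by distributions over smooth functions on the Boolean cube whose mean is hard to approximate uniformly. We borrow their step from a shattered set to a decoder. Their theorem does not give our results, because its code has one position per variable and its smoothness is measured in spectral norm. A policy has a variable for every state, and the spectral norm of its value can be exponential in $H$. We overcome both obstacles by simulating the environment on a small random set of states, in the spirit of the random grids of Rust (1997).

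## 3 Preliminaries

**Contextual MDP.** The state space $\mathcal S$ is finite but arbitrarily large. There are $A\ge2$ actions and $H$ steps. A context $c$, drawn from an unknown distribution, specifies an initial distribution $P_{c,0}$, transitions $P_{c,h}(\cdot\mid s,a)$ and mean rewards $r_{c,h}(s,a)\ge0$. The mean rewards along any feasible trajectory sum to at most 1.

The environments have *rank* $d$ if each transition matrix, with rows $(s,a)$ and columns $s'$, has rank at most $d$. This includes linear MDPs of dimension $d$ and all MDPs with at most $d$ states. The features need not be known or shared.

Wang et al. (2025) fix the initial state and allow a reward in $[0,1]$ at each step. Their model is a special case of ours after dividing rewards by $H$. Ours becomes a special case of theirs after prepending a step whose action is ignored.

**Policy and value function.** Let $V_c(\pi)$ be the expected return of $\pi$ in context $c$, and let $\rho^\pi_{c,h}$ be the law of its state at step $h$. For a class $\Pi$ of Markov policies, define
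$$J(\pi)=\mathbb E_cV_c(\pi),\qquad \pi^*\in\arg\max_{\pi\in\Pi}J(\pi),\qquad \mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi).$$
Unless stated otherwise, $\Pi$ contains all Markov policies.

**Definition 3.1 (Overlap).** A set of policies has *overlap* $\kappa$ if there are distributions $\nu_1,\dots,\nu_H$ on $\mathcal S$ such that $\rho^\pi_{c,h}(s)\le\kappa\nu_h(s)$ for all $c,h,s$ and all $\pi$ in the set.

The learner does not know the distributions $\nu_h$.

**Offline data and PERM.** The learner receives $K$ trajectories from each of $n$ i.i.d. contexts $c_1,\dots,c_n$. PERM computes estimates $\widehat V_i(\pi)$ and maximizes their average over $\Pi$. We call the estimates *pessimistic* if $\widehat V_i(\pi)\le V_{c_i}(\pi)$ for all $i$ and $\pi\in\Pi$. Their *RL error* is
$$\Delta=\frac1n\sum_{i=1}^n\big(V_{c_i}(\pi^*)-\widehat V_i(\pi^*)\big).$$
The evaluation routine of Wang et al. (2025) is pessimistic whenever its uncertainty quantifiers $\Gamma_{i,h}$ are valid, and then $\Delta\le\frac2n\sum_{i,h}\mathbb E_{c_i,\pi^*}\Gamma_{i,h}(s_h,a_h)$.

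**Definition 3.2 (LDC).** A map $\mathrm{Enc}:\{0,1\}^k\to[A]^N$ is an $(H,\delta,\eta)$-*LDC* if each $i\in[k]$ has a randomized decoder with the following property. Given any word that differs from $\mathrm{Enc}(x)$ in at most $\delta N$ positions, it reads at most $H$ symbols and returns $x_i$ with probability at least $\frac12+\eta$.

Decoders may be adaptive. Let $k_A(H,N,\delta,\eta)$ be the largest message length of such a code of length at most $N$. Let $k(H,N,\gamma)$ be the same quantity for binary codes with nonadaptive decoders and $\delta=\eta=\gamma$.

## 4 Offline RL with too few environments

In this section, a *learner* is any randomized map from complete descriptions of $n$ sampled MDPs to a policy, which may depend on history. Such a learner can simulate any number of trajectories logged by a uniformly random policy. The lower bounds therefore apply to offline RL for every $K$.

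We first describe decoders that an MDP can execute with one bit of memory.

**Definition 4.1 (Parity code).** A *track* consists of positions $j_1,\dots,j_H\in[N]$ and bits $e_0,\dots,e_H$. Its *parity* on $y\in\{0,1\}^N$ is $e_0+\sum_he_hy_{j_h}$. A $(k,N,m,\eta)$ *parity code* is a map $\mathrm{Enc}:\{0,1\}^k\to\{0,1\}^N$, together with $m$ tracks for each $i\in[k]$, such that:

1. for every $i$ and $h$, the tracks of $i$ have distinct $h$-th positions;
2. for uniformly random $x$, $i$ and track of $i$, the parity on $\mathrm{Enc}(x)$ equals $x_i$ with probability at least $\frac12+\eta$.

The code is *exact* if $\eta=\frac12$.

For $i\in[k]$ and $\sigma\in\{0,1\}$, define an MDP $\mathcal M_{i,\sigma}$ with states $[N]\times\{0,1\}$ and actions $\{0,1\}$. It starts at $(j_1,e_0)$ for a uniformly random track of $i$. At step $h<H$, action $a$ moves $(j_h,z)$ to $(j_{h+1},z+e_ha)$. The only reward is $\mathbf 1\{z+e_Ha=\sigma\}$ at step $H$. These rules are Markov, since the current position identifies the track. States that lie on no track at step $h$ stay in place and give no reward.

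**Theorem 4.2.** The MDPs $\mathcal M_{i,\sigma}$ have rank $2N$, and the set of all policies has overlap $2N/m$. For every learner, some distribution over these MDPs satisfies
$$\mathbb E\,\mathrm{SubOpt}\ge\eta-\frac n{2k}.$$
If the code is exact, some distribution also satisfies $\mathbb E\,\mathrm{SubOpt}\ge\frac1{16}\min\{1,\sqrt{k/n}\}$.

*Proof.* See Appendix A.1.

**Proposition 4.3.** The following parity codes exist.

- (a) For $H\ge2$ and every $k$, there is an exact code with $m=N=2^k$.
- (b) For a power of two $q$ with $4\le q\le H+1$ and an integer $b\ge2$, there is an exact code with $m=N=q^b$ and $k\ge(q/b)^b$.
- (c) Every binary linear $(H,\delta,\eta)$-LDC is an exact parity code with $m\ge\delta N/H$.
- (d) Every binary nonadaptive $(H,\gamma,\gamma)$-LDC is a parity code with $m\ge\gamma^2N/H^2$ and advantage $\gamma/2^{H+1}$.

*Proof.* See Appendix A.2.

**Corollary 4.4.** Wang et al. (2025, Section 5.3) state that, with probability at least $2/3$, PPPO satisfies
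$$\mathrm{SubOpt}\le10\Big(\sqrt{H^2\log A/n}+\frac1n\sum_{i,h}\mathbb E_{c_i,\pi^*}\Gamma_{i,h}(s_h,a_h)\Big).$$
No algorithm satisfies this guarantee, even with three steps in their convention, two actions and overlap 2 for all policies.

*Proof.* See Appendix A.3.

**Remark 4.5.** Their proof telescopes the terms
$$\mathbb E_{c_i,\pi^*}\big[\mathrm{KL}(\pi^*_h\|\pi_{i,h})-\mathrm{KL}(\pi^*_h\|\pi_{i+1,h})\big]$$
over $i$, although the expectation changes with $i$. This step is valid when $\pi^*$ has overlap 1. Corollary 4.4 shows that the conclusion already fails at overlap 2.

**Remark 4.6.** In examples (a) and (b), every environment visits every position. Enough demonstrations from a single environment therefore reveal an optimal policy that plays the codeword. Imitation needs one environment, while learning from uniformly logged rewards needs $\Omega(k)$. This is one mechanism by which behavior cloning can generalize better than offline RL, as Mediratta et al. (2023) observed.

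## 5 Provable generalization from limits on local decoding

We now show that codes are the only obstacle to generalization.

### 5.1 Turning an environment into a decoder

Suppose that $\Pi$ has overlap $\kappa$. Draw a *pool* of independent states $u_{h,j}\sim\nu_h$, for $h\in[H]$ and $j\in[M]$. A policy $\pi$ is encoded by independent actions $y_{h,j}\sim\pi_h(\cdot\mid u_{h,j})$. Algorithm 1 simulates an environment on this word. It is used only in the analysis.

> **Algorithm 1: Pool walk**
>
> **Input:** context $c$, pool $u$, threshold $T$, query access to a word $y$.
>
> For $h=1,\dots,H$:
> 1. Let $P=P_{c,0}$ if $h=1$, and $P=P_{c,h-1}(\cdot\mid s_{h-1},a_{h-1})$ otherwise.
> 2. Set $\widetilde P(s)=P(s)\mathbf 1\{P(s)\le T\nu_h(s)\}$ and $W_j=\widetilde P(u_{h,j})/(M\nu_h(u_{h,j}))$.
> 3. Choose $j$ with probability $W_j/\max\{1,\sum_lW_l\}$. With the remaining probability, abort and return 0.
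> 4. Set $s_h=u_{h,j}$ and read $a_h=y_{h,j}$.
>
> Return 1 with probability $\sum_hr_{c,h}(s_h,a_h)$, and 0 otherwise.

**Lemma 5.1.** Let the environments have rank $d$. For $\alpha\in(0,1)$, set $T=\kappa dH/\alpha$ and $M=\lceil H^2T/\alpha^2\rceil$. Fix $c$ and $\pi\in\Pi$. Conditionally on $(u,y)$, let $f$ be the probability that the walk returns 1, and let $p_{h,j}$ be the probability that it reads position $(h,j)$. Then
$$|\mathbb Ef-V_c(\pi)|\le2\alpha,\qquad \mathbb E\sum_{j=1}^Mp_{h,j}^2\le\frac{3\kappa}M\quad\text{for every }h.$$

*Proof.* See Appendix B.1.

The rank determines the size of the pool, but it is absent from the numerator $3\kappa$. The queries are thus spread over the pool even when the transitions are deterministic. This is what makes the decoder tolerate a fraction of errors that does not depend on $d$.

**Theorem 5.2.** There is an absolute constant $C$ with the following property. Let the environments have rank $d$, let $\Pi$ have overlap $\kappa$, and let $\varepsilon,\xi\in(0,\frac12)$. Set
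$$k=k_A\Big(H,\ \frac{C\kappa dH^4}{\varepsilon^5},\ \frac{\varepsilon^2}{C\kappa H^2},\ \frac\varepsilon C\Big).$$
If $n\ge C\varepsilon^{-2}\big((k+1)\log(2/\varepsilon)+\log(1/\xi)\big)$, then with probability at least $1-\xi$,
$$\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i=1}^nV_{c_i}(\pi)-J(\pi)\Big|\le\varepsilon.$$
On this event, PERM with pessimistic estimates satisfies $\mathrm{SubOpt}(\pi^{\mathrm{PERM}})\le2\varepsilon+\Delta$.

*Proof.* See Appendix B.2.

The algorithm and its RL error are those of Wang et al. (2025). The covering number has disappeared from the required number of environments. It may still appear in $\Delta$, where it is paid for with trajectories.

### 5.2 Overlap of the optimal policy alone

If only $\pi^*$ has overlap, other policies can overfit by steering toward states that identify the training environment. We remove such states. Let $\rho^{\mathrm u}_{c,h}$ be the state distribution of the uniformly random policy.

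> **Algorithm 2: Trimmed ERM**
>
> 1. Set aside the first $n_0$ environments.
> 2. For a context $c$, define $B_{c,h}=\{s:\rho^{\mathrm u}_{c,h}(s)>\sum_{l\le n_0}\rho^{\mathrm u}_{c_l,h}(s)\}$.
> 3. Trim each remaining environment by redirecting every arrival in $B_{c,h}$ at step $h$ to an absorbing state $\bot$ with no reward.
> 4. Return a policy with the largest average value in the trimmed environments.

**Proposition 5.3.** Suppose that the environments have rank $d$ and that $\pi^*$ has overlap $\kappa$. Given $c_1,\dots,c_{n_0}$, the trimmed environments have rank $d+1$, and the set of all policies has overlap $2n_0A^H$ in them. Their population value $J'$ satisfies $J'(\pi)\le J(\pi)$ for every $\pi$, and
$$\mathbb E\,[J(\pi^*)-J'(\pi^*)]\le H\kappa/n_0.$$

*Proof.* See Appendix B.3.

Algorithm 2 is stated for known training MDPs. Appendix C.1 also treats models estimated from finite offline data.

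## 6 Provable equivalence and explicit rates

Consider all instances with horizon $H$, rank $d$ and $A$ actions in which some optimal Markov policy has overlap $\kappa$. Let $n^*(H,d,A,\kappa,\varepsilon)$ be the least $n$ for which some learner, in the sense of Section 4, has $\mathbb E\,\mathrm{SubOpt}\le\varepsilon$ on all of them. There is no restriction on the number of states.

**Theorem 6.1 (Equivalence).** There is an absolute constant $C$ such that the following hold for all $\varepsilon,\gamma\in(0,\frac12)$.

(i) With $B=(A^H\kappa/\varepsilon)^C$,
$$n^*(H,d,A,\kappa,\varepsilon)\le B\,\big(1+k(H,Bd,1/B)\big).$$

(ii) With $B=(2^H/\gamma)^C$,
$$k(H,N,\gamma)\le B\cdot n^*(H,2N,2,B,1/B).$$

Part (ii) remains true if overlap is required of all policies.

*Proof.* See Appendix C.1.

For fixed $H,A,\kappa,\varepsilon$ and $\gamma$, both values of $B$ are constants. For long horizons, Theorem 5.2 and Proposition 4.3(c) avoid the exponential loss. Under overlap for all policies, they place the number of environments between the message lengths of linear LDCs and of adaptive LDCs, with polynomial losses in the parameters.

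To obtain explicit rates, we quote the following facts about binary codes, for fixed $H$ and $\gamma$.

- $k(1,N,\gamma)=O(1)$ (Katz and Trevisan, 2000).
- $k(2,N,\gamma)=O(\log N)$ (Kerenidis and de Wolf, 2004).
- $k(H,N,\gamma)=O(N^{1-2/H}\log N)$ for $H\ge3$. This is due to Kerenidis and de Wolf (2004) for even $H$. For odd $H$ it is due to Janzer and Manohar (2024), following Alrabiah et al. (2023).
- For some constant $\gamma>0$, there are 3-query codes of length $\exp\exp(O(\sqrt{\log k\log\log k}))$ (Efremenko, 2009, building on Yekhanin, 2008).

**Corollary 6.2.** The upper bounds in Table 1 hold for all constant $A,\kappa,\varepsilon$. The lower bounds hold with $A=2$ and suitable constants $\kappa,\varepsilon$. Outside the third row, one may take $\kappa=2$ and $\varepsilon=\frac14$. Moreover:

(i) For fixed $H$, there are constants $A,\kappa,\varepsilon$ with $n^*=d^{\Omega(1)}$ if and only if there are binary $H$-query LDCs of polynomial length with constant $\delta$ and $\eta$.

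(ii) For fixed $a>1$ and $H\ge(\log_2d)^a$, every learner needs $d^{1-1/a-o(1)}$ environments to reach accuracy $\frac14$, even with overlap 2 for all policies.

*Proof.* See Appendix C.2.

**Remark 6.3.** The hard instances have at most $d$ states. For long horizons, the linear dependence on $|\mathcal S|$ in the covering bound for PERM is therefore essentially optimal, even under overlap. For every fixed horizon, overlap improves it by a polynomial factor or more.

## 7 Conclusion and Future Work

We have shown that, under overlap and at a fixed horizon, the number of environments needed for ZSG is governed by the limits of local decoding. This answers the question of Wang et al. (2025). The covering number in the guarantee for PERM cannot be replaced by a function of the horizon and the number of actions. It can be replaced by the message length of an LDC, and by nothing substantially smaller.

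Several questions remain. Our polynomial factors are not optimized, and we make no claim of computational efficiency. For long horizons, our upper bound with polynomial loss assumes overlap for the whole policy class, and a gap between linear and adaptive codes remains.

## Appendix

- Appendix A proves the lower bounds of Section 4.
- Appendix B proves the upper bounds of Section 5.
- Appendix C proves the equivalence and the rates of Section 6.

We use the following observation of Katz and Trevisan (2000) twice.

**Smoothing.** For a nonadaptive decoder of an $(H,\delta,\eta)$-LDC, fewer than $\delta N$ positions are read with probability above $H/(\delta N)$. Answer all queries to these positions with a fixed symbol, without reading them. On a codeword, the new decoder behaves as the old one does on a word with at most $\delta N$ errors. It therefore keeps advantage $\eta$ on codewords, and it reads each position with probability at most $H/(\delta N)$.

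## A Results in Section 4

### A.1 Proof of Theorem 4.2

There are $2N$ states, which bounds the rank. Under any policy, the position at step $h$ is uniform over $m$ values. Each state thus has probability at most $1/m$, which is $2N/m$ times its uniform probability.

Draw $x$ uniformly from $\{0,1\}^k$, and let the environment be $\mathcal M_{i,x_i}$ with $i$ uniform. The policy that plays $\mathrm{Enc}(x)_j$ at $(j,z)$ computes the parity of the track. Hence $\mathbb E_xJ(\pi^*)\ge\frac12+\eta$.

A test index $i$ occurs in the training set with probability at most $n/k$. If it does not occur, then $x_i$ is a fair bit independent of the learner's output. The values of any policy in $\mathcal M_{i,0}$ and $\mathcal M_{i,1}$ sum to 1, so the learner's expected value is then $\frac12$. Overall it is at most $\frac12+\frac n{2k}$. Averaging over $x$ proves the first bound.

Now suppose that the code is exact, and put $\beta=\frac18\min\{1,\sqrt{k/n}\}$. Let the environment be $\mathcal M_{i,\sigma}$, where $i$ is uniform and $\sigma=x_i$ with probability $\frac12+\beta$. For a policy, let $\mathrm{err}_i$ be the probability that its final bit $z+e_Ha$ differs from $x_i$ on the tracks of $i$. The dynamics do not depend on $\sigma$, and the codeword policy has $\mathrm{err}_i=0$. Hence
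$$\mathrm{SubOpt}=\frac{2\beta}k\sum_i\mathrm{err}_i.$$
Flipping $x_i$ changes the law of the training set by KL divergence
$$\frac nk\cdot2\beta\log\frac{1+2\beta}{1-2\beta}\le\frac{16\beta^2n}k\le\frac14.$$
By Pinsker's inequality, the total variation distance is below $\frac12$. So $\mathbb E\,\mathrm{err}_i\ge\frac14$ for uniform $x$, and $\mathbb E\,\mathrm{SubOpt}\ge\beta/2$. ∎

### A.2 Proof of Proposition 4.3

A track with fewer than $H$ positions is padded by repeating its last position with coefficient 0. In (a)–(c), we take $e_0=0$ and give coefficient 1 to every listed position.

**(a)** Use the Hadamard code $\mathrm{Enc}(x)_v=\langle x,v\rangle$ for $v\in\mathbb F_2^k$. The tracks of $i$ are the pairs $(v,v+\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th unit vector.

**(b)** We use a Reed–Muller code. The polynomials on $\mathbb F_q^b$ of total degree at most $q-2$ form a space of functions of dimension $k=\binom{b+q-2}b\ge(q/b)^b$. Choose points $y_1,\dots,y_k$ at which their values can be prescribed freely. Let $g_x$ be the polynomial with $g_x(y_i)=x_i$. Fix an $\mathbb F_2$-linear map $\lambda:\mathbb F_q\to\mathbb F_2$ with $\lambda(1)=1$, and set $\mathrm{Enc}(x)_u=\lambda(g_x(u))$.

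For $0\le l\le q-2$, we have $\sum_{t\in\mathbb F_q}t^l=0$. In characteristic two, this gives
$$g_x(y_i)=\sum_{t\ne0}g_x(y_i+tv)\qquad\text{for every }v\in\mathbb F_q^b.$$
Take one track $(y_i+tv)_{t\ne0}$ for each $v$. Applying $\lambda$ shows that its parity is $x_i$. For each $t\ne0$, the map $v\mapsto y_i+tv$ is a bijection, so the positions at each step are distinct.

**(c)** Fix $i$. Take a maximal family of disjoint sets, each of at most $H$ positions, whose code bits sum identically to $x_i$. Let $U$ be their union.

Suppose that $|U|\le\delta N$, and overwrite the positions in $U$ with zeros. For fixed decoder randomness, each transcript specifies the values of at most $H$ linear forms outside $U$. By maximality, $x_i$ is not in their span. For uniform $x$, the bit $x_i$ is then unbiased given the transcript, which contradicts $\eta>0$. So the family has more than $\delta N/H$ sets, and we use them as tracks.

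**(d)** Fix $i$ and smooth its decoder. Call a query set $Q$ *good* if some $Q'\subseteq Q$ satisfies
$$\Big|\mathbb E_x(-1)^{x_i+\sum_{j\in Q'}\mathrm{Enc}(x)_j}\Big|\ge\gamma/2^H.$$
Such a $Q'$ is nonempty. Given $Q$, the expected sign of the output is a function of at most $H$ bits with values in $[-1,1]$. It has at most $2^H$ Fourier coefficients, each of magnitude at most 1. If $Q$ is not good, its correlation with $(-1)^{x_i}$ is therefore below $\gamma$. The overall correlation is at least $2\gamma$, so $Q$ is good with probability at least $\gamma$.

Take a maximal family of disjoint good sets, with $m$ members. Its union meets every good set, so $\gamma\le mH\cdot H/(\gamma N)$. Use the corresponding sets $Q'$ as tracks, choosing $e_0$ to make each correlation positive.

In (c) and (d), discard surplus tracks so that all indices have equally many. ∎

### A.3 Proof of Corollary 4.4

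Use Proposition 4.3(a) with $k=10n$, and prepend a step whose action is ignored. Log the data with the uniformly random policy, and use count-based uncertainty quantifiers. As $K\to\infty$, these tend to zero in probability on all reachable state-action pairs.

For large $n$ and then large $K$, the stated guarantee would give $\mathrm{SubOpt}\le0.1$ with probability at least $0.65$, for each of the finitely many messages $x$. Then $\mathbb E\,\mathrm{SubOpt}\le0.415$. Theorem 4.2 gives $\mathbb E\,\mathrm{SubOpt}\ge0.45$ for some $x$, a contradiction. ∎

## B Results in Section 5

### B.1 Proof of Lemma 5.1

We omit the context from the notation. Write $\widetilde P_h$ for the transitions as clipped in Algorithm 1.

**Step 1: clipping removes little mass.** Let $X=(s_{h-1},a_{h-1})$ and $Y=s_h$ under $\pi$, with $X$ constant if $h=1$. On their supports, consider the matrix with entries
$$\frac{\Pr(X=x,Y=y)}{\sqrt{\Pr(X=x)\Pr(Y=y)}}.$$
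It has rank at most $d$. By Cauchy–Schwarz, its operator norm is at most 1. Its squared Frobenius norm is therefore at most $d$, which says that $\mathbb E[P_{h-1}(Y\mid X)/\rho^\pi_h(Y)]\le d$. Overlap and Markov's inequality give
$$\Pr\big(P_{h-1}(Y\mid X)>T\nu_h(Y)\big)\le\kappa d/T.\tag{1}$$

**Step 2: the mean of $f$.** In this step we average over the pool, the word and the walk. Layer $h$ of the pool is independent of the walk before step $h$. Given that past, the probability of moving to state $s$ is at most
$$\mathbb E\sum_jW_j\mathbf 1\{u_{h,j}=s\}=\widetilde P(s)\le P(s).$$
The action then has law $\pi_h(\cdot\mid s)$. So every partial trajectory is at most as likely under the walk as under $\pi$. Since returns lie in $[0,1]$,
$$0\le V_c(\pi)-\mathbb Ef\le\Pr(\text{abort}).$$

Given the past, $\sum_jW_j$ has mean $\widetilde P(\mathcal S)$ and variance at most $\frac1M\sum_s\widetilde P(s)^2/\nu_h(s)\le T/M$. The conditional probability of aborting at step $h$ is thus at most $1-\widetilde P(\mathcal S)+\sqrt{T/M}$. By the domination just shown and (1),
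$$\Pr(\text{abort})\le H\kappa d/T+H\sqrt{T/M}\le2\alpha.$$

**Step 3: the queries are spread out.** Define random measures and weights by $\mu_1=\widetilde P_0$ and
$$w_{h,j}=\frac{\mu_h(u_{h,j})}{M\nu_h(u_{h,j})},\qquad \mu_{h+1}=\sum_jw_{h,j}\,\widetilde P_h(\cdot\mid u_{h,j},y_{h,j}).$$
Normalization in Algorithm 1 only decreases probabilities, so $p_{h,j}\le w_{h,j}$ by induction. Each $\mu_h$ is supported on the support of $\nu_h$ and depends only on earlier layers. Put $\|\mu\|_h^2=\sum_s\mu(s)^2/\nu_h(s)$ and $Z_h=\mathbb E\|\mu_h\|_h^2$. Then
$$\mathbb E\sum_jw_{h,j}^2=Z_h/M.\tag{2}$$

Fix $h$. For $g\le h$, let $Y_g$ be the measure at step $h$ obtained by starting from $\mu_g$ at step $g$ and following $\pi$ with the clipped transitions. Then $Y_h=\mu_h$. Also, $Y_1\le\rho^\pi_h\le\kappa\nu_h$ has mass at most 1, so $\|Y_1\|_h^2\le\kappa$.

Condition on the layers before $g$, where $g<h$. Then $Y_{g+1}$ has mean $Y_g$, and it is a sum of $M$ i.i.d. vectors $w_{g,j}L_j$. Here $L_j$ is the clipped measure at step $h$ started from $(u_{g,j},y_{g,j})$. It has mass at most 1, and $L_j\le T\nu_h$ because its last transition is clipped. Thus $\|L_j\|_h^2\le T$, and (2) gives
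$$\mathbb E\|Y_{g+1}-Y_g\|_h^2\le TZ_g/M.$$
Martingale increments are orthogonal, so $Z_h\le\kappa+\frac TM\sum_{g<h}Z_g$. Since $M\ge HT$, induction gives $Z_h\le\kappa(1+T/M)^{h-1}\le3\kappa$. Equation (2) completes the proof. ∎

### B.2 Proof of Theorem 5.2

Contexts $c_1,\dots,c_\ell$ are *$t$-shattered* if there are thresholds $\theta_i$ and policies $\pi_x\in\Pi$, one for each $x\in\{0,1\}^\ell$, such that
$$V_{c_i}(\pi_x)\ge\theta_i+t\ \text{ if }x_i=1,\qquad V_{c_i}(\pi_x)\le\theta_i-t\ \text{ if }x_i=0.$$
Necessarily $\theta_i\in[0,1]$. Let $\mathrm{fat}(t)$ be the largest such $\ell$. We first construct a code from a shattered set.

**Step 1: a code that works for most messages and indices.** Put $\alpha=t/8$, and take $M$ from Lemma 5.1. Draw $R=\lceil100/\alpha^2\rceil$ independent pools. For each $x$, encode $\pi_x$ independently on each pool. This gives a word $y_x$ of length
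$$N=RHM=O(\kappa dH^4/t^5).$$
Procedure $i$ chooses a pool uniformly and runs Algorithm 1 on it with context $c_i$. Let $f_i(y)$ be its probability of returning 1 on the word $y$.

Call $(x,i)$ *good* if both of the following hold:

- $|f_i(y_x)-V_{c_i}(\pi_x)|\le3\alpha$;
- on $y_x$, the squares of the probabilities of reading the $N$ positions sum to at most $1200\kappa H^2/N$.

The quantity $f_i(y_x)$ is an average of $R$ independent variables in $[0,1]$. By Lemma 5.1 and Chebyshev's inequality, the first condition fails with probability at most $1/(4R\alpha^2)\le1/400$. The sum in the second condition has mean at most $RH\cdot3\kappa/(MR^2)=3\kappa H^2/N$, so it also fails with probability at most $1/400$. Fix pools and words for which at most a $1/200$ fraction of all pairs is bad.

**Step 2: good pairs tolerate errors.** Set $\delta=\alpha^2/(1200\kappa H^2)$. Let $(x,i)$ be good, and let $y$ differ from $y_x$ in at most $\delta N$ positions. With the same randomness, the runs on $y$ and $y_x$ agree unless the run on $y_x$ reads a changed position. By Cauchy–Schwarz, this has probability at most
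$$\sqrt{\delta N\cdot1200\kappa H^2/N}=\alpha.$$
Hence $|f_i(y)-V_{c_i}(\pi_x)|\le t/2$.

Decoder $i$ runs procedure $i$ with probability $\frac12$. Otherwise it returns a Bernoulli bit with mean $1-\theta_i$. It returns 1 with probability $\frac12+\frac12(f_i(y)-\theta_i)$, so it returns $x_i$ with probability at least $\frac12+\frac t4$.

**Step 3: a code that works for all messages and indices.** We use the bound $\sum_{j\le p\ell}\binom\ell j\le2^{\ell\,\mathrm h(p)}$ for $p\le\frac12$, where $\mathrm h$ is the binary entropy.

At least half of the messages have at most $\ell/100$ bad indices. There are at most $2^{0.081\ell}$ possible sets of that many indices. So at least $2^{0.919\ell-1}$ messages share the same bad set. Deleting its coordinates leaves at least $2^{0.9\ell-1}$ distinct patterns.

If $\ell\ge12$, this exceeds $2^{0.812\ell}\ge\sum_{j\le\ell/4}\binom\ell j$. By the Sauer–Shelah lemma, these messages realize every pattern on some set $I$ of more than $\ell/4$ remaining indices. Encode each pattern on $I$ by the word $y_x$ of one such message. All relevant pairs are good, so this is an $(H,\delta,t/4)$-LDC. We conclude that
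$$\mathrm{fat}(t)\le11+4\,k_A(H,N,\delta,t/4).\tag{3}$$

**Step 4: uniform convergence.** Mendelson and Vershynin (2003, Theorem 1) give absolute constants $c_1,c_2>0$ with the following property. A class of functions bounded by 1 has $L_2$ covering number at most $(2/\tau)^{c_1\mathrm{fat}(c_2\tau)}$ at scale $\tau\in(0,1)$, under every probability measure.

Apply this to the functions $c\mapsto V_c(\pi)$, with $\tau=\varepsilon/8$. Symmetrization, the maximal inequality for finite classes and McDiarmid's inequality show that, with probability at least $1-\xi$, the uniform deviation is at most
$$\frac\varepsilon4+O\left(\sqrt{\frac{(1+\mathrm{fat}(c_2\varepsilon/8))\log(16/\varepsilon)+\log(1/\xi)}n}\right).$$
By (3), this is at most $\varepsilon$ when $C$ is large enough.

Finally, on this event, $\hat\pi=\pi^{\mathrm{PERM}}$ satisfies
$$J(\hat\pi)\ge\frac1n\sum_i\widehat V_i(\hat\pi)-\varepsilon\ge\frac1n\sum_i\widehat V_i(\pi^*)-\varepsilon\ge J(\pi^*)-\Delta-2\varepsilon.\qquad∎$$

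### B.3 Proof of Proposition 5.3

Trimming zeroes some columns of each transition matrix and adds a column for $\bot$. The new row for $\bot$ is supported on that column. So the rank grows by at most one. Rewards are nonnegative, so values can only decrease.

Any trajectory is at most $A^H$ times as likely under an arbitrary policy as under the uniform policy. In a trimmed environment, a state $s\ne\bot$ therefore has probability at most $A^H\sum_{l\le n_0}\rho^{\mathrm u}_{c_l,h}(s)$ at step $h$. Take as reference the equal mixture of the point mass at $\bot$ and $\frac1{n_0}\sum_{l\le n_0}\rho^{\mathrm u}_{c_l,h}$. This gives overlap $2n_0A^H$.

Let $c_0$ be a fresh context. For $0\le j\le n_0$, consider the sets
$$\Big\{s:\rho^{\mathrm u}_{c_j,h}(s)>\sum_{0\le l\le n_0,\ l\ne j}\rho^{\mathrm u}_{c_l,h}(s)\Big\}.$$
They are disjoint and identically distributed, and the set for $j=0$ is $B_{c_0,h}$. Hence $\mathbb E\,\nu_h(B_{c_0,h})\le1/(n_0+1)$, where $\nu_h$ is the reference distribution of $\pi^*$. By overlap and a union bound over $h$, the policy $\pi^*$ reaches a trimmed state with probability at most $H\kappa/n_0$. This bounds its loss in value. ∎

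## C Results in Section 6

### C.1 Proof of Theorem 6.1

**Part (i).** Run Algorithm 2 with $n_0=\lceil4H\kappa/\varepsilon\rceil$. Given the first $n_0$ contexts, the remaining trimmed environments are i.i.d. Apply Theorem 5.2 to them with exact values, and with accuracy and failure probability both $\varepsilon/4$. The expected suboptimality for $J'$ is at most $3\varepsilon/4$. By Proposition 5.3, the expected suboptimality for $J$ is at most $\varepsilon$.

Since $H\le A^H$, the number of environments used is at most
$$B_0\big(1+k_A(H,B_0d,1/B_0,1/B_0)\big),\qquad B_0=(A^H\kappa/\varepsilon)^{O(1)}.$$
It remains to convert an adaptive $(H,\delta,\eta)$-LDC over $[A]$, of length $N$, into a binary nonadaptive code.

Pad the decoder to exactly $H$ queries. Guess its $H$ answers uniformly, and run it on the guesses to obtain positions and an output. Test nonadaptively whether the word agrees with all guesses. If it does, return the output, and otherwise return a fair bit. For each word and each value of the original randomness, exactly one sequence of guesses passes. The advantage is therefore at least $\eta/A^H$.

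Smooth this decoder, and replace each code symbol by its indicator vector in $\{0,1\}^A$. Each test now reads one bit, and each bit is read with probability at most $H/(\delta N)$. Corrupting $\gamma AN$ bits affects the run with probability at most $\gamma AH/\delta$. For $\gamma=\delta\eta/(2HA^{H+1})$, the remaining advantage is at least $\eta/(2A^H)\ge\gamma$. Thus
$$k_A(H,N,\delta,\eta)\le k(H,AN,\gamma),$$
which proves (i).

**Part (ii).** Apply Proposition 4.3(d) and Theorem 4.2 to a code with message length $k=k(H,N,\gamma)$. The instances have rank $2N$, two actions and overlap $2H^2/\gamma^2$ for all policies. Put $\eta=\gamma/2^{H+1}$. Any learner with $n<\eta k$ has expected suboptimality above $\eta/2$ on one of them. This proves (ii). ∎

**Estimated models.** Part (i) extends to finite offline data as follows. Suppose that the pairs of contexts and datasets are i.i.d. Suppose also that a fixed procedure turns each dataset into a rank-$d$ MDP with returns in $[0,1]$. Assume that, for every policy, its value and its trajectory law in this MDP are within $\zeta$ of the true ones, in absolute value and total variation respectively.

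Run Algorithm 2 on the estimates. The exchangeability argument in Appendix B.3 is unchanged, and the probability that $\pi^*$ reaches a trimmed state grows by at most $\zeta$. Passing between true and estimated values costs another $2\zeta$. The same number of environments therefore gives expected suboptimality at most $\varepsilon+3\zeta$.

### C.2 Proof of Corollary 6.2

The upper bounds in the first three rows follow from Theorem 6.1(i) and the quoted bounds on codes. For the last row, an LDC is injective, so $k_A(H,N,\delta,\eta)\le N\log_2A$. Theorem 5.2 then gives $n=O(dH^4)=d^{1+o(1)}$.

For the lower bounds, an exact parity code with $m=N$ has overlap 2. By Theorem 4.2, it forces $n\ge k/2$ at accuracy $\frac14$. The code with $H=k=m=N=1$ gives the first row. Proposition 4.3(a) with $k=\lfloor\log_2(d/2)\rfloor$ gives the second. Theorem 6.1(ii) and Efremenko's codes give the third.

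Statement (i) follows from the two parts of Theorem 6.1. Appendix C.1 shows that adaptive and nonadaptive decoders are interchangeable here.

For (ii), let $q$ be the largest power of two that is at most $(\log_2d)^a$, and let $b=\lfloor\log_q(d/2)\rfloor$. Proposition 4.3(b) gives rank $2q^b\le d$. Since $b\le\log_2d$,
$$k\ge\frac{q^b}{b^b}\ge\frac d{2q}\cdot d^{-\log(\log_2d)/\log q}=d^{1-1/a-o(1)}.$$
If $H\ge(\log d)^{\omega(1)}$, this applies for every fixed $a$, which gives the last row. ∎
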